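\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Af}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\lx}{\mathtt{x}}
\newcommand{\ly}{\mathtt{y}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The degree of the nearest CP binary tensor]
{The Algebraic Degree of the Nearest Completely Positive Binary Tensor}
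\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The cp-rank decomposition of a completely positive binary tensor of order $d$
can be found by linear algebra and by solving polynomial equations of degree
at most $d$ in one variable. We show that nothing similar is possible for the
nearest cp-approximation in the Hilbert--Schmidt norm. For rational tensors of
order $d$, the largest algebraic degree of the nearest cp-approximation is
$\rho^{d+o(d)}$, where $\rho=(1+\sqrt{13})/2$. The same holds for the squared
distance. For $d\ge 6$ we also show that an exact algorithm built from
arithmetic operations and roots of polynomials must, on some integer input,
solve an equation of degree at least $\varphi^{d-1}/d$, where $\varphi$ is the
golden ratio. The main step determines the exponential growth rate of the
Euclidean distance degree of rank-$r$ binary tensors for this norm, when $r/d$
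tends to a limit in $(0,1/2)$.
\end{abstract}

\maketitle

\section{Introduction}

Write $\mathrm{S}^d(\R^2)$ for the space of real symmetric tensors of order
$d$ and dimension two, which are called \emph{binary}. It carries the
Hilbert--Schmidt inner product and norm
\[
\langle \mA,\mB\rangle=\sum_{i_1,\ldots,i_d=1}^2
\mA_{i_1\ldots i_d}\mB_{i_1\ldots i_d},\qquad
\|\mA\|=\langle \mA,\mA\rangle^{1/2}.
\]
A binary tensor is \emph{completely positive} (CP) if it equals
$v_1^{\otimes d}+\cdots+v_r^{\otimes d}$ for some $v_1,\ldots,v_r\in\R^2_+$.
The least such $r$ is its \emph{cp-rank}. The CP tensors form a closed convex
cone. Hence each $\mA$ has a unique \emph{nearest cp-approximation}
$\Pi(\mA)$, and we put $\dist(\mA)=\|\mA-\Pi(\mA)\|$.

Fan, Nie and Zhou \cite{FNZ} described this cone by two linear matrix
inequalities and drew two algorithmic conclusions. First, a cp-rank
decomposition of a CP binary tensor can be computed exactly. Their algorithms
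solve linear systems, find the roots of one polynomial of degree at most
$\lfloor d/2\rfloor+1$, and take $d$th roots. Second, $\Pi(\mA)$ is the
optimizer of a semidefinite program, which they solve numerically. Can the
second result be improved to an exact method like the first, for instance to an
eigenvalue computation? How large is the algebraic degree of $\Pi(\mA)$?

Algebraic degrees and Galois groups are standard obstructions to exact
methods; see Bajaj \cite{Bajaj} for geometric optimization and Bannister et
al.\ \cite{BDEG} for graph drawing. Nie, Ranestad and Sturmfels \cite{NRS}
studied the degree of semidefinite programs with generic data, whereas the
constraints and the norm in our program are fixed and special. Wang and Yuan
\cite{WY} recently showed that the field generated by all entries of a minimal
nonnegative tensor decomposition can have factorial degree. Their examples come
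from zeros of Laguerre polynomials, each of which has small degree.

The closest earlier work concerns the Euclidean distance degree \cite{DHOST} of
the variety of binary tensors of border rank at most $r$. This is the number of
complex critical points of the squared distance from a general tensor. For a
\emph{generic} inner product, Ottaviani, Spaenlehauer and Sturmfels \cite{OSS}
proved that it equals
\begin{equation}\label{eq:generic}
\sum_{i=0}^r\binom{d+1-r}{i}\binom{d-r-i}{r-i}2^{r-i}.
\end{equation}
For the Hilbert--Schmidt inner product, \eqref{eq:generic} is only an upper
bound. Denote the degree in that case by $\delta(d,r)$. For example,
$\delta(d,1)=d$, while \eqref{eq:generic} gives $3d-2$. The values of
$\delta(d,r)$ that we know of concern small ranks or small orders
\cite{DHOST,LS,OSS}, and we know of no earlier lower bound that is exponential
in $d$.

In this paper we prove that
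\[
\delta(d,r)=3^r\binom{d-r}{r}\exp(o(d))
\qquad\text{as } d\to\infty \text{ and } r/d\to\gamma\in(0,1/2).
\]
We deduce that, over all rational $\mA$ of order $d$, the largest algebraic
degree of $\Pi(\mA)$, and also that of $\dist(\mA)^2$, lies between
\[
\rho^{\,d-o(d)}\quad\text{and}\quad\rho^{\,d+1},\qquad
\rho=\frac{1+\sqrt{13}}{2}=2.3027\ldots .
\]
A number of large degree might still be reached by solving many equations of
small degree in succession. We exclude this as well. For $d\ge6$ and a suitable
integer tensor, one of the equations must have degree at least
$\varphi^{d-1}/d$, where $\varphi=(1+\sqrt5)/2$. These bounds concern exact
computation. They do not restrict numerical approximation.

The difficulty in bounding $\delta(d,r)$ from below is that the inner product
cannot be perturbed. We use the arithmetic of its binomial weights instead.
Modulo a suitable prime, the critical equations become an interpolation problem
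with a periodic pattern. We split this problem into single periods and count
the solutions for one period by torus localization. Three borrowed ideas enter.
The vanishing of binomial coefficients modulo a prime was used for the
Casas-Alvero conjecture in \cite{BLSW}. The splitting is a form of Viro's
patchworking \cite{Viro}. Summing over the fixed points on one side of a torus
action is Kalkman's method \cite{Kalk}.

Section~\ref{sc:pre} sets up the critical equations and the algebraic tools.
Section~\ref{sc:galois} proves the lower bound for exact algorithms.
Section~\ref{sc:degree} determines the growth of the algebraic degree.
Section~\ref{sc:ex} contains examples, and Section~\ref{sc:con} lists what
remains open.

\section{Preliminaries}\label{sc:pre}

We identify a tensor $\mA$ with the binary form
$\mA(v)=\langle\mA,v^{\otimes d}\rangle$, and extend the inner product
bilinearly to complex tensors. By the usual characterization of projections
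onto convex cones, if $\mA=\mX+\mY$ with $\mX$ completely positive, then
$\mX=\Pi(\mA)$ if and only if
\begin{equation}\label{eq:opt}
\mY(v)\le0\ \text{ for all } v\in\R^2_+,\qquad\langle\mX,\mY\rangle=0.
\end{equation}
In that case $\mY$ vanishes at every vector in a cp-decomposition of $\mX$. It
vanishes to order at least two at those with positive entries.

\subsection{The variety of critical pairs}

Let $\Bbbk$ be a field and let $D\ge2r\ge2$. Take indeterminates
$\tau_1,\ldots,\tau_r$, $\lambda_1,\ldots,\lambda_r$ and a polynomial $h(t)$ of
degree $D-2r$ with indeterminate coefficients. Put
\begin{equation}\label{eq:param}
\begin{gathered}
x_k=\sum_{a=1}^r\lambda_a\tau_a^k\quad(k\in\mathbb Z),\qquad
q(t)=\prod_{a=1}^r(t-\tau_a),\\
y(t)=\sum_{k=0}^Dy_kt^k=q(t)^2h(t).
\end{gathered}
\end{equation}
Let $\mN(D,r)\subseteq\Af^{2D+2}$ be the irreducible variety with generic point
$(x_0,\ldots,x_D,y_0,\ldots,y_D)$, and let $\Lambda$ be its function field.
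The coefficients $q_a$ of $q$ satisfy
\begin{equation}\label{eq:rec}
\sum_{a=0}^rq_ax_{k+a}=0 .
\end{equation}
Any $2r$ consecutive $x_k$ determine $q$ rationally through \eqref{eq:rec},
since the Hankel matrix of this linear system is nonsingular. Thus $\Lambda$ is
purely transcendental of degree $D+1$ over $\Bbbk$. It is generated by
$q_0,\ldots,q_{r-1}$, the coefficients of $h$, and any $r$ consecutive $x_k$.
The variety $\mN(D,r)$ is preserved by the reversal $k\mapsto D-k$ of the
indices and by the scalings
\begin{equation}\label{eq:scale}
(x_k,y_k)\mapsto(c_1c_3^{\,k}x_k,\ c_2c_3^{-k}y_k),\qquad c_1c_2c_3\ne0.
\end{equation}

The \emph{degree} of a tuple $u\in\Lambda^{D+1}$ is $[\Lambda:\Bbbk(u)]$ if $u$
is algebraically independent, and $0$ otherwise. It does not change when
$\Bbbk$ is extended.

Now let $D=d$ and $\Bbbk=\Q$, and put $v(t)=(1,t)$. Define tensors $\mX,\mY$ by
\begin{equation}\label{eq:XY}
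\mX=\sum_{a=1}^r\lambda_av(\tau_a)^{\otimes d},\qquad\mY(v(t))=y(t),
\end{equation}
and let $\mA=\mX+\mY$. The coefficients of $\mA(v(t))$ are
\begin{equation}\label{eq:real}
f_k=\binom dkx_k+y_k\qquad(0\le k\le d).
\end{equation}
They are positive multiples of the entries of $\mA$. We define $\delta(d,r)$ to
be the degree of $f=(f_0,\ldots,f_d)$. The forms $q^2h$ make up the normal
space at $\mX$ to the variety of tensors of border rank at most $r$. So
$\delta(d,r)$ is the Euclidean distance degree from the introduction.

Over $\C$, the variety of pairs $(\mX,\mY)$ in \eqref{eq:XY} stays the same if
$v(t)$ is replaced by $v_0+tv_1$ for any basis $v_0,v_1$ of $\C^2$. The choice
$v(t)=(t+1,\sqrt{-1}\,(t-1))/\sqrt2$ gives $v(t)\cdot v(\tau)=t+\tau$. Hence
$\delta(d,r)$ is also the degree of the tuple
\begin{equation}\label{eq:iso}
\binom dkx_{d-k}+y_k\qquad(0\le k\le d).
\end{equation}

\subsection{Specialization of degrees and Galois groups}

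By the Galois group of a finite separable extension we mean that of its normal
closure. A \emph{subquotient} of a group is a quotient of a subgroup.

Let $K$ be a discretely valued field with residue field $\kappa$, and let $w$
be a tuple of indeterminates. The Gauss valuation on $K(w)$ assigns to a
polynomial the least valuation of its coefficients. Its residue field is
$\kappa(w)$. Residues are denoted by bars.

\begin{lemma}\label{lm:red}
Let $u,z$ be finite tuples of elements of $K(w)$ with nonnegative valuation.
Suppose that $\bar u$ is algebraically independent over $\kappa$.
\begin{itemize}
\item[(i)] The tuple $u$ is algebraically independent over $K$, and
\[
[K(u,z):K(u)]\ge[\kappa(\bar u,\bar z):\kappa(\bar u)].
\]
\item[(ii)] If the first extension is finite and $\kappa$ has characteristic
zero, then the Galois group of the second is a subquotient of that of the
first.
\end{itemize}
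\end{lemma}

\begin{proof}
(i) Consider a relation $\sum_\nu P_\nu(u)z^\nu=0$, where the $z^\nu$ are
monomials and the $P_\nu$ are polynomials over $K$, not all zero. Scale it so
that the least valuation of a coefficient is $0$. Its reduction is a nontrivial
linear relation among the $\bar z^\nu$ over $\kappa(\bar u)$. Both claims
follow.

(ii) The valuation restricts to the Gauss valuation on $K(u)$, with residue
field $\kappa(\bar u)$. Extend it from $K(u,z)$ to the normal closure. The
residue field of the closure is normal over $\kappa(\bar u)$ and contains
$\bar z$. The decomposition group maps onto its Galois group
\cite[Ch.~I, \S7]{SerreLF}.
\end{proof}

We also use two standard facts.

\begin{itemize}
\item[(F1)] \emph{Hilbert's irreducibility theorem} (\cite[Ch.~9]{Lang},
\cite[Ch.~3]{SerreTG}). Let $F\in\Q(f_0,\ldots,f_d)[Z]$ be monic and
irreducible. The rational points at which $F$ specializes to an irreducible
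polynomial with the same Galois group are dense in $\R^{d+1}$.

\item[(F2)] Let $\Phi:\Af^N\to\Af^N$ be a polynomial map over an algebraically
closed field. If a fiber has isolated points of total length $L>0$, then $\Phi$
is dominant and has degree at least $L$. Indeed, $\Phi$ is flat on the open set
where it is quasi-finite, and the fiber length of a separated quasi-finite flat
morphism is lower semicontinuous.
\end{itemize}

\section{Exact computation of the nearest cp-approximation}\label{sc:galois}

We first find a large symmetric group in the critical equations. We then show
that their degree and Galois group are attained by actual nearest
cp-approximations.

\begin{pro}\label{pr:sym}
Let $1\le r\le d/2$ and $M=\binom{d-r}{r}$. Then $\delta(d,r)\ge M$, and the
symmetric group $S_M$ is a subquotient of the Galois group $G(d,r)$ of
$\Lambda/\Q(f)$.
\end{pro}

\begin{proof}
Put $s=d-2r$ and $N=r+s$. For monic polynomials $q,h$ of degrees $r,s$, let
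$\Psi(q,h)\in\C^N$ list the coefficients of $t^{d-1},\ldots,t^r$ in $y=q^2h$.
We claim that $\Psi$ is finite of degree $M$, with monodromy group $S_M$.

The map $\Psi$ is weighted homogeneous, with weights $1,\ldots,r,1,\ldots,s$ on
the source and $1,\ldots,N$ on the target. If $\Psi(q,h)=0$, then
$d\cdot y-ty'$ has degree less than $r$ and is divisible by $q$. So it is zero,
and $y=t^d$. Thus $\Psi^{-1}(0)$ is the origin, and $\Psi$ is finite of degree
$N!/(r!\,s!)=M$. This proves the claim if $s=0$, so let $s\ge1$.

The variation of $y$ is $q\,(2h\dot q+q\dot h)$. Hence the Jacobian of $\Psi$
is $\pm2^r$ times the resultant of $q$ and $h$. The resultant is irreducible,
so $\Psi$ ramifies along one irreducible hypersurface $H$, with index two. At a
general point of $H$, the polynomial $y$ has $N-1$ distinct nonzero roots
$z_a$, with multiplicities $m_a\in\{1,2,3\}$. Use the power sums
$\sum_am_az_a^k$, $1\le k\le N$, as coordinates on the target. The tangent
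hyperplane of $\Psi(H)$ is then spanned by the vectors
$(kz_a^{k-1})_{k=1}^N$. Its normal vector $(c_k)$ satisfies
$\sum_kkc_kt^{k-1}=\prod_a(t-z_a)$, up to a scalar. So the tangent hyperplane
determines the $z_a$. The power sums then determine the $m_a$, and hence $q$
and $h$. Therefore $H\to\Psi(H)$ is generically injective, and a small loop
around $\Psi(H)$ acts as a transposition. Such loops generate the fundamental
group of $\C^N\setminus\Psi(H)$. A transitive group generated by transpositions
is the full symmetric group, which proves the claim.

Now work over $K=\C(\varepsilon)$ with the $\varepsilon$-adic valuation. By
\eqref{eq:scale}, we may replace $(x_k,y_k)$ in \eqref{eq:real} by
$(\varepsilon^kx_k,\varepsilon^{2r-1-k}y_k)$. After division by suitable
elements of $K$, the $f_k$ reduce to
\[
x_0,\ldots,x_{r-1},\ y_r,\ldots,y_d .
\]
The function field of $\mN(d,r)$ over the field generated by these residues is
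the extension defined by $\Psi$, with the indeterminates
$x_0,\ldots,x_{r-1},y_d$ adjoined. Apply Lemma~\ref{lm:red} with $z=(x,y)$.
Since the Galois group over $K$ is a subgroup of $G(d,r)$, the result follows.
\end{proof}

\begin{pro}\label{pr:real}
Let $1\le r\le d/2$. There is a tensor $\mA\in\mathrm S^d(\R^2)$ with positive
integer entries such that $\Pi(\mA)$ has cp-rank $r$, and $\dist(\mA)^2$ has
degree $\delta(d,r)$ and Galois group $G(d,r)$ over $\Q$.
\end{pro}

\begin{proof}
Let $z=\langle\mY,\mY\rangle\in\Lambda$, with $\mX,\mY$ as in \eqref{eq:XY}. By
Proposition~\ref{pr:sym}, the field $\Q(\tau,\lambda,h)$ is algebraic over
$\Q(f)$. So each derivation $\partial=\partial/\partial f_k$ extends uniquely
to it, and the extension preserves $\Q(f,z)$. Since $y$ has double roots at the
$\tau_a$, we have $\langle\mY,\partial\mX\rangle=0$. Hence
$\partial z=2\langle\mY,\partial\mA\rangle$, which shows that all entries of
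$\mY$ lie in $\Q(f,z)$. Thus $\Lambda=\Q(f,z)$. The minimal polynomial $F$ of
$z$ over $\Q(f)$ has degree $\delta(d,r)$ and group $G(d,r)$.

Consider the real parameters such that $0<\tau_1<\cdots<\tau_r$, all
$\lambda_a>0$, all coefficients of $h$ are negative, and all $f_k>0$. They form
an open set, which is nonempty because $h$ may be small. For these parameters
\eqref{eq:opt} holds, so $\Pi(\mA)=\mX$ and $\dist(\mA)^2=z$. The cp-rank of
$\mX$ is $r$, since the Hankel matrix $(x_{a+b})_{0\le a,b<r}$ is nonsingular.
The $f_k$ are algebraically independent, so the image of this set under $f$
has nonempty interior. By (F1), it contains a rational point at which $F$ stays
irreducible with group $G(d,r)$. Finally, we can clear denominators, because
$\Pi$ is positively homogeneous.
\end{proof}

Call a complex number \emph{computable below degree $M$} if it lies in the last
field of a finite tower $\Q=K_0\subseteq K_1\subseteq\cdots\subseteq K_m$ with
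all $[K_{j+1}:K_j]<M$. This covers every output of a finite algorithm that has
rational input and uses arithmetic operations, comparisons, and roots of
polynomials of degree less than $M$ whose coefficients have already been
computed (cf.\ \cite{BDEG}). Eigenvalues of matrices of size less than $M$ are
allowed, and the number of steps is not restricted.

\begin{theorem}\label{thm:roots}
Let $d\ge6$ and $M_d=\max_r\binom{d-r}{r}$.
\begin{itemize}
\item[(i)] There is a binary tensor $\mA$ of order $d$ with positive integer
entries such that $\dist(\mA)^2$ is not computable below degree $M_d$. Hence
neither is $\dist(\mA)$, and neither is some entry of $\Pi(\mA)$.
\item[(ii)] We have $M_d\ge\varphi^{d-1}/d$, where $\varphi=(1+\sqrt5)/2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $M=M_d$, so that $M\ge d-1\ge5$. Take $\mA$ from
Proposition~\ref{pr:real}, for an $r$ attaining the maximum. By
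Proposition~\ref{pr:sym}, the simple group $A_M$ is a subquotient of the Galois
group of $\dist(\mA)^2$.

Suppose that $\dist(\mA)^2$ lies in a tower as above, and let $\widetilde K_j$
be the normal closure of $K_j$ over $\Q$. Then $\widetilde K_{j+1}$ is a
compositum of splitting fields of polynomials of degree less than $M$ over
$\widetilde K_j$. Its Galois group over $\widetilde K_j$ embeds in a power of
$S_{M-1}$. A simple subquotient of a group extension is a subquotient of the
kernel or of the quotient. So $A_M$ is a subquotient of $S_{M-1}$. This is
impossible, because $M!/2>(M-1)!$. The remaining claims hold because the
computable numbers form a field.

(ii) The sum $\sum_r\binom{d-r}{r}$ is the Fibonacci number
$F_{d+1}\ge\varphi^{d-1}$, and it has at most $d$ nonzero terms.
\end{proof}

The decomposition algorithms of \cite{FNZ} only solve equations of degree at
most $d$. For $d\ge7$ we have $M_d\ge\binom{d-2}{2}>d$. So in these orders no
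algorithm of the same type computes the nearest cp-approximation.

\section{The algebraic degree of the nearest cp-approximation}\label{sc:degree}

For a rational tensor $\mA$, the \emph{algebraic degree} of $\Pi(\mA)$ is the
degree over $\Q$ of the field generated by its entries. Recall that
$\rho=(1+\sqrt{13})/2$. Since $3\rho^{-2}+\rho^{-1}=1$, the binomial theorem
gives
\begin{equation}\label{eq:binom}
3^r\binom{N-r}{r}\rho^{-N}
=\binom{N-r}{r}(3\rho^{-2})^r(\rho^{-1})^{N-2r}\le1
\qquad(0\le 2r\le N).
\end{equation}

\subsection{The upper bound}

\begin{pro}\label{pr:upper}
We have $\delta(d,r)\le3^r\binom{d+1-r}{r}$. For every rational
$\mA\in\mathrm S^d(\R^2)$, the algebraic degree of $\Pi(\mA)$ is at most
$\rho^{d+1}$.
\end{pro}

\begin{proof}
Let $\mA$ be real and not CP. Put $\mX=\Pi(\mA)$ and $\mY=\mA-\mX$. By
\eqref{eq:opt}, there are an integer $r\ge0$ and a set $S$ of coordinate unit
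vectors, with $2r+|S|\le d$, such that
\begin{equation}\label{eq:strata}
\mX=\sum_{a=1}^r\lambda_a(1,\tau_a)^{\otimes d}+\sum_{w\in S}\mu_ww^{\otimes d},
\qquad\mY=b\,q^2h .
\end{equation}
Here $q=\prod_a(v_2-\tau_av_1)$, the form $b$ is the product of the coordinates
that vanish at a vector of $S$, and $h$ is a form of degree $d-2r-|S|$. For
fixed $(r,S)$, regard \eqref{eq:strata} as a polynomial map from $d+1$ complex
parameters to $\mA=\mX+\mY$.

Suppose that this map is dominant. Its fiber over a general $\mA$ is finite,
and $bq$ is squarefree at each point of the fiber. When $bq$ is squarefree, a
pair $(q,h)$ comes from the fiber if and only if
\[
\langle\mA-bq^2h,\ bqg\rangle=0
\quad\text{for all monomials $g$ of degree } d-r-|S| .
\]
These are $d+1-r-|S|$ equations. They have degree at most three in the $r$ free
coefficients of $q$, and at most one in the coefficients of $h$. By the
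bihomogeneous B\'ezout theorem, they have at most $3^r\binom{d+1-r}{r}$
isolated solutions. This bounds the number of pairs $(\mX,\mY)$ over $\mA$. The
case $S=\emptyset$ proves the first claim. By \eqref{eq:binom}, the bound is at
most $\rho^{d+1}$.

Let $\ell$ be a rational linear form on tensors. For each $(r,S)$ we obtain a
nonzero rational polynomial $F(\mA,Z)$, of degree at most $\rho^{d+1}$ in $Z$,
such that $F(\mX+\mY,\ell(\mX))=0$ for all values of the parameters. If the map
is not dominant, we take for $F$ an equation of its image. Add $Z-\ell(\mA)$ to
this finite list. Then for every real $\mA$, some member of the list vanishes
at $(\mA,\ell(\Pi(\mA)))$.

Fix a rational $\mA$. Choose a rational $\mB$ such that none of the polynomials
$F(\mA+\eta\mB,Z)\in\Q[\eta,Z]$ is zero. One of them vanishes at
$Z=\ell(\Pi(\mA+\eta\mB))$ for a sequence of nonzero $\eta$ tending to $0$.
Divide it by the largest possible power of $\eta$ and pass to the limit. Since
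$\Pi$ is continuous, $\ell(\Pi(\mA))$ is algebraic of degree at most
$\rho^{d+1}$. This holds for every $\ell$, and some $\ell$ gives a primitive
element of the field generated by the entries.
\end{proof}

\subsection{Reduction modulo a prime}

Let $W=W_0W_1\cdots W_D$ be a word in the letters $\lx,\ly$. It selects a tuple
of coordinates on $\mN(D,r)$: we take $x_k$ if $W_k=\lx$, and $y_k$ if
$W_k=\ly$. For a prime $p$, let $\delta_p(W,r)$ be the degree of this tuple
over $\F_p$. For example,
\begin{equation}\label{eq:pad}
\delta_p(\ly\lx\lx,1)=\delta_p(\lx\lx\ly,1)=1,
\end{equation}
because the selected coordinates determine $\tau_1,\lambda_1,h$ rationally.

\begin{lemma}\label{lm:lucas}
Let $d=mp+e$ with $0\le m,e<p$, let $n=p-e-1$, and let $1\le r\le d/2$. Then
\[
\delta(d,r)\ge\delta_p\big(\lx^{e+1}(\ly^n\lx^{e+1})^m,\ r\big).
\]
\end{lemma}

\begin{proof}
By Lucas' theorem, $p\nmid\binom dk$ exactly when the $k$th letter of this word
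is $\lx$. This set of indices is invariant under $k\mapsto d-k$. Work over
$\Q(\sqrt p)$ with the valuation at $\sqrt p$. By \eqref{eq:scale}, we may
replace $y$ by $\sqrt p\,y$ in \eqref{eq:iso}. If $p\nmid\binom dk$, the $k$th
member of the tuple then reduces to a nonzero multiple of $x_{d-k}$. Otherwise
it reduces to $y_k$ after division by $\sqrt p$. If these residues are
algebraically dependent, the claimed lower bound is $0$. If not, apply
Lemma~\ref{lm:red}(i).
\end{proof}

The next lemma joins two words along one letter.

\begin{lemma}\label{lm:glue}
For words $V,W$ and ranks $r_1,r_2$ such that the right sides are defined,
\begin{align*}
\delta_p(V\lx W,r_1+r_2)&\ge\delta_p(V\lx,r_1)\,\delta_p(\ly W,r_2),\\
\delta_p(V\lx W,r_1+r_2)&\ge\delta_p(V\ly,r_1)\,\delta_p(\lx W,r_2).
\end{align*}
\end{lemma}

\begin{proof}
By reversal, it suffices to prove the first inequality. We may assume that its
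two factors $\delta_1,\delta_2$ are positive. Let $D_1,D_2$ be the lengths of
$V,W$. Take points $(x',y')\in\mN(D_1,r_1)$ and $(x'',y'')\in\mN(D_2,r_2)$ as
in \eqref{eq:param}. Let all their parameters be independent indeterminates,
except that the constant term of $h''$ is chosen to make $y''_0$ equal to
$c:=y'_{D_1}$. Both points are generic. Let $u'$ and $(c,u'')$ be the tuples
selected by $V\lx$ and $\ly W$.

Put $E=\F_p(x',y')$. The field $\F_p(x'',y'')$ is generated over $\F_p(c)$ by
$D_2$ elements that are algebraically independent over $E$. Extending the
ground field from $\F_p(c)$ to $E$, we see that $u''$ is algebraically
independent over $E$ and that $[E(x'',y''):E(u'')]=\delta_2$. Hence $(u',u'')$
is algebraically independent, and
\begin{equation}\label{eq:prod}
[\F_p(x',y',x'',y''):\F_p(u',u'')]=\delta_1\delta_2 .
\end{equation}

Over $K=\F_p(\varepsilon)$, define
\[
x_k=x'_k+\varepsilon^{1-2(k-D_1)}x''_{k-D_1},\qquad
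y(t)=y'(t)\,y''(\varepsilon^2t)/c .
\]
This is a point of $\mN(D_1+D_2,r_1+r_2)$, with nodes $\tau'_a$ and
$\varepsilon^{-2}\tau''_a$. For $0\le k\le D_1$, the pair $(x_k,y_k)$ reduces
modulo $\varepsilon$ to $(x'_k,y'_k)$. For $1\le k\le D_2$, the pair
$(\varepsilon^{2k-1}x_{D_1+k},\varepsilon^{-2k}y_{D_1+k})$ reduces to
$(x''_k,y''_k)$. These residues generate $\F_p(x',y',x'',y'')$, because
$x''_1,\ldots,x''_{2r_2}$ determine $x''_0$ rationally. After this scaling, the
tuple selected by $V\lx W$ reduces to $(u',u'')$. By Lemma~\ref{lm:red}(i), it
is algebraically independent over $K$, so $(x,y)$ is a generic point. The same
lemma and \eqref{eq:prod} give the inequality.
\end{proof}

\subsection{Counting solutions for one period}

In this subsection we fix integers $i,j\ge1$ and $s\ge0$, and put
\begin{equation}\label{eq:numbers}
\begin{gathered}
r=i+j+1,\qquad n=s+j+1,\qquad D=2r+s,\\
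l=\lceil(r+i)/2\rceil,\qquad l'=l+n .
\end{gathered}
\end{equation}
Then $D-n=r+i$, $l\le r$, and $l'\le r+n=D-i$. We also fix a prime $p>r+n$ and
work over $\overline{\F}_p$.

\begin{pro}\label{pr:period}
Under these assumptions, for either choice of the first letter $W_0$,
\[
\delta_p\big(W_0\,\lx^l\,\ly^n\,\lx^{D-l'},\ r\big)\ \ge\
\frac{2^j}{2\pi r^2}\cdot\frac{(i+j+s)!}{i!\,j!\,s!}.
\]
\end{pro}

We will count the points of a fiber on which only three of the selected
coordinates are nonzero. Let $\sP=\PP^r\times\PP^n\times\PP^s$, with
homogeneous coordinates
\[
q=\sum_{a=0}^rq_at^a,\qquad(x_l,\ldots,x_{l'}),\qquad h=\sum_{b=0}^sh_bt^b .
\]
Set $x_k=0$ for all other $k\ge1$, and put $y=q^2h$. Let $Z\subseteq\sP$ be the
subscheme defined by
\begin{equation}\label{eq:Z}
\sum_{a=0}^rq_ax_{\nu+a}=0\quad(1\le\nu\le D-r),\qquad
y_\mu=0\quad(l<\mu<l').
\end{equation}
There are $\dim\sP-1$ equations. They are homogeneous for the action of the
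torus $T=\Gm$ that gives $q_a,x_k,h_b$ the weights $a,-k,b$. Write $\ord$ for
the order at $t=0$. Define disjoint closed sets
\[
\sP_+=\{\ord q\ge l\},\qquad\sP_-=\{\deg q<l\},
\]
and let $Z^\circ=Z\setminus(\sP_+\cup\sP_-)$. Finally, put
$g=\sum_{a=1}^rq_ax_a$.

\begin{lemma}\label{lm:orbits}
The following properties hold.
\begin{itemize}
\item[(i)] None of $q_0,\ h_0,\ g,\ x_l,\ y_l,\ x_{l'},\ y_{l'}$ vanishes at any
point of $Z^\circ$.
\item[(ii)] The set $Z^\circ$ is a finite union of one-dimensional $T$-orbits.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a point of $Z^\circ$, and put $\alpha=\ord q$ and $\beta=\deg q$. Then
$\alpha<l\le\beta$. Let $X=\sum_{k=l}^{l'}x_kt^{-k}$. By \eqref{eq:Z}, we can
write $qX=U_-+U_+$ and $y=Y_-+Y_+$, where the exponents of the four summands
lie in the following intervals:
\[
\begin{array}{ll}
U_-:\ [\alpha-l',\ r-D-1],\qquad&U_+:\ [0,\ \beta-l],\\[2pt]
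Y_-:\ [2\alpha,\ l],&Y_+:\ [l',\ 2\beta+s].
\end{array}
\]
The lowest exponent of $qX$ is at most $\alpha-l<0$. The highest is at least
$\beta-l'\ge-n>r-D-1$. So $U_-$ and $U_+$ are both nonzero.

Let $\theta=t\,\frac{d}{dt}$. For $\iota=0,1$, consider the Laurent polynomial
\[
E_\iota=(\theta^\iota Y_-)U_+-(\theta^\iota Y_+)U_-
=(\theta^\iota y)U_+-(\theta^\iota Y_+)\,qX .
\]
The second expression shows that $q$ divides $E_\iota$ in the ring of Laurent
polynomials. In the first expression, the two products have exponents in
$[2\alpha,\beta]$ and $[\alpha,2\beta-r-1]$. Both intervals lie in
$[\alpha,\beta]$. Hence $E_\iota=c_\iota q$ for scalars $c_\iota$. The
coefficients of $t^\beta$ give $c_0=x_ly_l$ and $c_1=l\,x_ly_l$. The
coefficients of $t^\alpha$ then give
\begin{equation}\label{eq:ident}
q_\alpha(x_ly_l+x_{l'}y_{l'})=g\,y_0,\qquad l\,x_ly_l+l'x_{l'}y_{l'}=0 .
\end{equation}
Here $y_0=0$ if $\alpha>0$.

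Suppose that $x_ly_l=0$. Then $E_0=E_1=0$. Since $y\ne0$, the equation $E_0=0$
shows that $Y_-$ and $Y_+$ are both nonzero and that $Y_+/Y_-=U_+/U_-$. The
equation $E_1=0$ now shows that $\theta(Y_+/Y_-)=0$. So $\ord(U_+/U_-)$ is
divisible by $p$. But
\[
0<\ord U_+-\ord U_-\le(\beta-l)-(\alpha-l')\le r+n<p,
\]
a contradiction. Thus $x_ly_l\ne0$. The integers $l$, $l'$ and $l'-l$ lie
strictly between $0$ and $p$. So \eqref{eq:ident} gives $x_{l'}y_{l'}\ne0$ and
$gy_0\ne0$. As $y_0=q_0^2h_0$, this proves (i).

(ii) Take an integer $N>D$. Linearize the ample bundle $\mathcal O(2N,1,1)$ so
that the section $q_a^{2N}x_kh_b$ has weight $N(2a-2l+1)-k+b$. This weight is
positive for $a\ge l$ and negative for $a<l$. So $Z^\circ$ is the semistable
locus of $Z$, and it has a projective good quotient by $T$ \cite{MFK}. In
particular, every invariant regular function on $Z^\circ$ takes finitely many
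values.

By (i), $Z^\circ$ lies in the affine chart $q_0x_lh_0\ne0$. If $\phi$ is a
coordinate of this chart and has weight $w$, then $\phi^n(x_{l'}/x_l)^w$ is
invariant and regular on $Z^\circ$. Hence $Z^\circ$ has only finitely many
points with $x_l=x_{l'}$. Since $x_{l'}/x_l$ is a unit of nonzero weight, every
orbit is one-dimensional and contains such a point.
\end{proof}

Let $C$ range over the closures of the orbits in $Z^\circ$, and let $m_C$ be
the multiplicity of $Z$ along $C$.

\begin{lemma}\label{lm:count}
We have
$\displaystyle\sum_Cm_C\ge\frac{2^j}{2\pi r^2}\binom{D-r}{i}\binom{s+j}{j}$.
\end{lemma}

\begin{proof}
We use equivariant Chow groups with rational coefficients and the localization
formula, which hold in every characteristic \cite{Brion,EG}. Let $\zeta$ be the
generator of the equivariant Chow ring of a point. The fixed points of $\sP$
are the triples of coordinate points, indexed by $(a,k,b)$. For a
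one-dimensional class $\xi\in A_1^T(\sP)$, define the rational number
\[
L(\xi)=\zeta\sum_{o\in\sP_+^T}\frac{\xi|_o}{c^T_{\rm top}(T_o\sP)} .
\]
If $\xi$ is supported on $\sP_-$, every term is zero. If $\xi$ is supported on
$\sP_+$, the sum may be extended over all fixed points. By the localization
formula it then equals the push-forward of $\xi$ to a point, which is zero for
dimension reasons. Each curve $C$ has one end in $\sP_+$ and one in $\sP_-$.
Its normalization is $\PP^1$, on which $T$ acts with some weight $w_C\ge1$.
Localization on this $\PP^1$ gives $L([C])=\pm1/w_C$.

The equations \eqref{eq:Z} form an invariant section of an equivariant vector
bundle $\mathcal E$ of rank $\dim\sP-1$. By Lemma~\ref{lm:orbits}(ii), its zero
scheme has the expected dimension outside $\sP_+\cup\sP_-$. Therefore
$c^T_{\rm top}(\mathcal E)$ equals $\sum_Cm_C[C]$ plus classes supported on
$\sP_+$ and on $\sP_-$; see \cite[\S1.8 and \S14.1]{Fulton}. It follows that
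$\sum_Cm_C\ge|L(c^T_{\rm top}(\mathcal E))|$. Reading off the weights at the
fixed points, we find that $L(c^T_{\rm top}(\mathcal E))$ equals, up to sign,
\[
\sum_{a=l}^r\frac1{\prod_{a'\ne a}(a-a')}
\left(\sum_{k=l}^{l'}
\frac{\prod_{\nu=1}^{D-r}(k-a-\nu)}{\prod_{k'\ne k}(k-k')}\right)
\left(\sum_{b=0}^{s}
\frac{\prod_{\mu=l+1}^{l'-1}(2a+b-\mu)}{\prod_{b'\ne b}(b-b')}\right),
\]
where $0\le a'\le r$, $l\le k'\le l'$ and $0\le b'\le s$.

The inner sums are divided differences of falling factorials. The divided
difference of $u^{\underline N}=u(u-1)\cdots(u-N+1)$ at the points
$u_0,u_0+1,\ldots,u_0+m$ is $\binom Nmu_0^{\underline{N-m}}$. So the inner sums
are
\[
\binom{D-r}{i}\prod_{\nu=1}^i(l-a-\nu)\qquad\text{and}\qquad
\binom{s+j}{j}\prod_{\mu=1}^j(2a-l-\mu).
\]
Consequently,
\begin{equation}\label{eq:res}
|L(c^T_{\rm top}(\mathcal E))|=2^j\binom{D-r}{i}\binom{s+j}{j}
\left|\sum_{a=l}^r\Res_{u=a}R(u)\right|,
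\end{equation}
where
\[
R(u)=\frac{\prod_{\nu=1}^i(u-l+\nu)\ \prod_{\mu=1}^j\big(u-\frac{l+\mu}2\big)}
{\prod_{a=0}^r(u-a)} .
\]

It remains to show that the residues do not cancel too much. The poles at
$l-i,\ldots,l-1$ are removable, and $l-i-1<r/2<l$. Also $R(u)=O(u^{-2})$ at
infinity. So the sum of residues in \eqref{eq:res} equals, up to sign,
\begin{equation}\label{eq:int}
\frac1{2\pi}\int_{-\infty}^\infty R\Big(\frac r2+\sqrt{-1}\,\eta\Big)\,d\eta .
\end{equation}
The roots of the denominator of $R$ are symmetric about $r/2$. So are the roots
of the numerator, once a single root is omitted. If $r+i$ is odd we omit
$(l+j)/2$, and if $r+i$ is even we omit $l-i$. Thus $R(r/2+w)=(w-c)S(w)$, where
$c$ is real and $S$ is odd. Only the even part $wS(w)$ contributes to
\eqref{eq:int}.

Now $wS(w)$ is a quotient of monic polynomials of degrees $r-1$ and $r+1$. The
roots of each are real and symmetric about $0$, and those of the denominator
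lie in $[-r/2,r/2]$. Therefore $wS(w)$ is real and negative at
$w=\sqrt{-1}\,\eta$ for all real $\eta\ne0$. For $|\eta|\ge r^2$, its absolute
value is at least
\[
\frac{|\eta|^{r-1}}{(\eta^2+r^2/4)^{(r+1)/2}}\ge\frac1{2\eta^2}.
\]
So the absolute value of \eqref{eq:int} is at least $1/(2\pi r^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:period}]
Consider the triples $(q,x,h)$ with $\deg q\le r$, $q_0=1$ and $\deg h\le s$,
such that $x=(x_0,\ldots,x_D)$ satisfies \eqref{eq:rec} for $0\le k\le D-r$.
They form an affine space $\Af^{D+1}$ with function field $\Lambda$. Its
coordinates are $q_1,\ldots,q_r$, the last $r$ entries of $x$, and the
coefficients of $h$. On this space $x_0=-g$. The word defines a polynomial map
$\Phi:\Af^{D+1}\to\Af^{D+1}$. We take the fiber on which the selected
coordinates with indices $0,l,l'$ equal $1$ and the others equal $0$.

Let $\widehat Z$ be the preimage of $Z^\circ$ in the product of the three
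punctured affine spaces. Its components have dimension four and multiplicities
$m_C$. The group $\Gamma=\Gm^3\times T$ acts on it. By
Lemma~\ref{lm:orbits}(i), there is a morphism
\[
\omega=(q_0,\ x_l,\ y_{l'},\ g^*):\widehat Z\to\Gm^4,\qquad
g^*=\begin{cases}-g&\text{if }W_0=\lx,\\ y_0&\text{if }W_0=\ly.\end{cases}
\]
The scheme $B=\omega^{-1}(1,1,1,1)$ is an open subscheme of the chosen fiber of
$\Phi$. The first three components of $\omega$ have $\Gamma$-weights
$(1,0,0,0)$, $(0,1,0,-l)$ and $(2,0,1,l')$. The last has weight $(1,1,0,0)$ or
$(2,0,1,0)$. In both cases the four weights are linearly independent, so they
define an isogeny $\Gamma\to\Gm^4$. The action map
$\Gamma\times B\to\widehat Z$ is the base change of this isogeny along
$\omega$. Hence it is finite, flat and surjective. It follows that $B$ is
finite, of length at least $\sum_Cm_C$. Now apply (F2) and
Lemma~\ref{lm:count}, and note that $D-r=i+j+s+1$.
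\end{proof}

\subsection{The growth rate}

\begin{theorem}\label{thm:main}
Let $\rho=(1+\sqrt{13})/2$.
\begin{itemize}
\item[(i)] If $d\to\infty$ and $r/d\to\gamma\in(0,1/2)$, then
\[
\delta(d,r)=3^r\binom{d-r}{r}\exp(o(d)).
\]
\item[(ii)] For every rational binary tensor $\mA$ of order $d$, both
$\Pi(\mA)$ and $\dist(\mA)^2$ have algebraic degree at most $\rho^{d+1}$.
\item[(iii)] There are binary tensors $\mA_d$ of order $d=2,3,\ldots$, with
positive integer entries, such that both $\Pi(\mA_d)$ and $\dist(\mA_d)^2$ have
algebraic degree at least $\rho^{d-o(d)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The upper bound follows from Proposition~\ref{pr:upper}. For positive reals
$i,j,s$, put
\[
\psi(i,j,s)=(i+j+s)\log(i+j+s)-i\log i-j\log(j/2)-s\log s .
\]
This function is continuous and homogeneous of degree one. By Stirling's
formula, the logarithm of the bound in Proposition~\ref{pr:period} is
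$\psi(i,j,s)+O(\log D)$, and
\begin{equation}\label{eq:rate}
\frac1d\log\left(3^r\binom{d-r}{r}\right)\to
\psi\Big(\frac\gamma3,\frac{2\gamma}3,1-2\gamma\Big).
\end{equation}

Put $\sigma=4\gamma/3$, which lies in $(0,1)$, and fix an integer $m\ge2$. By
the prime number theorem, there are primes $p=p(d)$ with $d/p\to m+\sigma$. For
large $d$ we have $d=mp+e$ with $0\le m,e<p$, and $e/p\to\sigma$. Put
$n=p-e-1$.

We build the word of Lemma~\ref{lm:lucas} from the $m$ words
\[
\lx\,\lx^{l_1}\ly^n\lx^{k_1}\qquad\text{and}\qquad
\ly\,\lx^{l_b}\ly^n\lx^{k_b}\quad(2\le b\le m).
\]
Take $l_b=\lceil(e+1)/2\rceil$ for $b\ge2$, and $k_b=\lfloor(e+1)/2\rfloor$ for
$b\le m-1$. Choose $l_1\in\{k_1,k_1+1\}$ so that $e-l_1$ is even, and
$k_m\in\{l_m-1,l_m\}$ so that $e+1-k_m$ is even. Put $D_b=l_b+n+k_b$. Then
$|D_b-p|\le1$ and $l_b=\lceil(D_b-n)/2\rceil$ for all $b$. Joining these words
as in Lemma~\ref{lm:glue} gives $\lx^{e+1}(\ly^n\lx^{e+1})^m$, except that an
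even number of letters $\lx$ is missing at each end. We supply them by joining
copies of $\lx\lx\ly$ on the left and of $\ly\lx\lx$ on the right, each with
rank one. The total number of these copies is $c=(d-\sum_bD_b)/2$, and
$c/p\to\sigma/2$.

Choose ranks $r_1,\ldots,r_m$ that have sum $r-c$ and differ by at most one.
Then
\[
r_b/p\to\gamma_m:=\frac{\gamma(m+\sigma)-\sigma/2}{m}.
\]
Put $i_b=D_b-r_b-n$, $j_b=r_b-1-i_b$ and $s_b=D_b-2r_b$. These numbers satisfy
the relations \eqref{eq:numbers}, and
\[
(i_b,j_b,s_b)/p\to(\sigma-\gamma_m,\ 2\gamma_m-\sigma,\ 1-2\gamma_m).
\]
As $m\to\infty$, the right side tends to $(\gamma/3,2\gamma/3,1-2\gamma)$. So
its entries are positive when $m$ is large. For such an $m$ and all large $d$,
we have $i_b\ge2$, $j_b\ge1$, $s_b\ge0$, and $r_b+n=D_b-i_b<p$. Thus
Proposition~\ref{pr:period} applies to each of the $m$ words. Together with
Lemmas~\ref{lm:lucas} and~\ref{lm:glue} and with \eqref{eq:pad}, it gives
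\[
\liminf_{d\to\infty}\frac{\log\delta(d,r)}d\ge
\frac m{m+\sigma}\,\psi(\sigma-\gamma_m,\ 2\gamma_m-\sigma,\ 1-2\gamma_m).
\]
Let $m\to\infty$ and compare with \eqref{eq:rate}.

(ii) This follows from Proposition~\ref{pr:upper}, since $\dist(\mA)^2$ lies in
the field generated by the entries of $\Pi(\mA)$.

(iii) Choose $1\le r\le d/2$ with $r/d\to3/(\rho+6)$. This limit lies in
$(0,1/2)$, and $r/(d-r)\to3/(\rho+3)=3\rho^{-2}$. By Stirling's formula, the
binomial probability in \eqref{eq:binom} with $N=d$ is then $\exp(-o(d))$. So
$\delta(d,r)\ge\rho^{d-o(d)}$ by (i). Take $\mA_d$ from
Proposition~\ref{pr:real}.
\end{proof}

The generic degree \eqref{eq:generic} from \cite{OSS} lies between
$3^r\binom{d-r}r$ and $d+1$ times that number. So the upper bound in
Theorem~\ref{thm:main}(i) was already available, and the lower bound is the new
part. It shows that, in this range of ranks, the rotational symmetry of the
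Hilbert--Schmidt norm saves only a subexponential factor.

\section{Examples}\label{sc:ex}

\begin{example}
Some values of the bound in Theorem~\ref{thm:roots} are as follows.
\[
\begin{array}{c|cccccc}
d&6&7&8&10&20&30\\ \hline
\text{a maximizing } r&2&2&2&3&5&8\\
M_d&6&10&15&35&3003&319770
\end{array}
\]
For $d=6$, the Galois group of the distance can have $A_6$ as a subquotient, so
the distance cannot always be expressed by radicals. For $d=30$, the nodes of a
cp-rank decomposition of a rational CP tensor can be taken as roots of a
rational polynomial of degree at most $16$, by \cite{FNZ}. In contrast, some
integer tensor of order $30$ has a nearest cp-approximation of cp-rank $8$ that
cannot be found exactly by arithmetic operations and finitely many eigenvalue
computations on matrices of size less than $319770$.
\end{example}

\begin{example}
We check the count in Lemma~\ref{lm:count} for $i=j=1$, $s=0$ and $p>5$. Here
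$r=3$, $D=6$, $l=2$ and $l'=4$. With $q_0=x_4=h_0=1$, the equations
\eqref{eq:Z} become
\[
x_3=-q_1,\qquad x_2=q_1^2-q_2,\qquad q_3=-q_1q_2,\qquad q_1(q_1^2-3q_2)=0 .
\]
So $Z^\circ$ consists of two reduced orbits, those of
\[
q=1+3t+3t^2-9t^3\qquad\text{and}\qquad q=1+t^2 .
\]
Their weights $w_C$ are $1$ and $2$, so $\sum_Cm_C/w_C=3/2$. On the other hand,
\[
R(u)=\frac{u-3/2}{u(u-2)(u-3)}
\]
has residues $-1/4$ at $2$ and $1/2$ at $3$. The right side of \eqref{eq:res}
is therefore $2\cdot3\cdot\frac14=3/2$, as expected.
\end{example}

\section{Conclusion}\label{sc:con}

The exact methods that decompose CP binary tensors do not extend to the nearest
cp-approximation. For rational tensors of order $d$, its largest algebraic
degree is $\rho^{d+o(d)}$ with $\rho=(1+\sqrt{13})/2$. For $d\ge6$, computing
it exactly by arithmetic operations and roots requires, on some inputs, an
equation of degree at least $\varphi^{d-1}/d$.

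Two questions remain open. The first is to find $\delta(d,r)$ exactly, or up to
a polynomial factor. The second is whether $G(d,r)$ is the full symmetric group
on $\delta(d,r)$ letters. If it is, the base $\varphi$ in
Theorem~\ref{thm:roots} can be raised to $\rho$, up to a subexponential factor.
By Proposition~\ref{pr:upper}, no larger base is possible.

\end{document}
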